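# Facets, Windmills and Pfaffians, or the Size of the Coefficients in the Cornuéjols–Pulleyblank Hierarchy

Claude

*Autonomous unpublished manuscript*

A *$P_k$-matching* of a graph $G$ gives each edge the value 0, 1 or 2, so that the values at each node sum to at most 2 and no cycle of $k$ or fewer edges has all its values equal to 1. Let $\mathcal P_k(G)$ be the convex hull of the $P_k$-matchings, and let $n$ be the number of nodes. For $k\le4$ and for $k\ge n$ all facets have coefficients $0,\pm1$. Cornuéjols and Pulleyblank showed by an example that this fails for $k=5$. We show how badly it fails.

1. For every $k\ge5$ and every nonempty rational polytope $Q$ in the nonnegative orthant, given by inequalities of $L$ bits in all, there is a graph $G$ with $k+O(L)$ nodes and edges such that the cone over $Q$ is linearly isomorphic to a normal cone of $\mathcal P_k(G)$.
2. For $5\le k\le n/2$ and $n$ large, some graph on $n$ nodes has a facet that needs coefficients of $\Omega(kn)$ bits.
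3. For every $k$ and every graph, coefficients of $O(2^kn\log n)$ bits suffice, although the dimension can be of order $n^2$.

For each fixed $k\ge5$ this determines the length of the largest coefficient up to a factor $O(\log n)$.

## 1. Introduction

A facet of a full-dimensional polytope with integer vertices has exactly one outer normal whose entries are coprime integers. We call this vector the *normal* of the facet, and its entries the *coefficients*. For the polytopes of a combinatorial problem one may ask:

1. Which patterns of coefficients occur?
2. How many bits does the largest coefficient need?

For matchings, Edmonds [6] showed that only $0$ and $\pm1$ occur. Cornuéjols and Pulleyblank [4] studied a hierarchy of relaxations of the Hamilton cycle problem whose polytopes lead from the 2-matching polytope to twice the matching polytope. The same simple answer holds at both ends. This paper concerns the levels in between.

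Graphs are simple unless stated otherwise. An edge set is identified with its incidence vector, $x(F)$ means $\sum_{e\in F}x_e$, and $\delta(S)$ is the set of edges leaving $S$. A matching is *near-perfect* if it misses exactly one node. A graph is *hypomatchable* if each node is missed by some near-perfect matching. Logarithms have base 2.

The *normal cone* of a face $F$ consists of the vectors $c$ such that every point of $F$ maximizes $c\cdot x$ over the polytope. For a full-dimensional polytope, its extreme rays are spanned by the normals of the facets containing $F$.

We need two classical theorems.

**Theorem 1.1.** (Edmonds [6]) *In a graph with an even number of nodes, parallel edges allowed, $x$ is a convex combination of perfect matchings if and only if $x\ge0$, $x(\delta(v))=1$ for every node $v$, and $x(\delta(S))\ge1$ for every node set $S$ of odd size.*

**Theorem 1.2.** (Gallai, Edmonds; see [9]) *Every graph $G$ has a node set $A$ such that the even components of $G-A$ have perfect matchings, the odd components are hypomatchable, and some matching joins the nodes of $A$ to distinct odd components.*

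We also use Hall's theorem and the Mendelsohn–Dulmage theorem (see [9]). The latter says that if a subset of one side of a bipartite graph and a subset of the other side can each be covered by a matching, then one matching covers both.

## 2. The polytopes of the hierarchy

A *2-matching* of $G=(V,E)$ is a vector $x\in\mathbf Z_+^E$ with $x(\delta(v))\le2$ for all $v$. It is *perfect* if $x(E)=|V|$. Its edges of value 1 form disjoint paths and cycles, and the cycles are its *polygons*. It is a *$P_k$-matching* if every polygon has more than $k$ edges. We write $\mathcal P_k(G)$ for the convex hull of the $P_k$-matchings.

A 2-matching is *basic* if its edges of value 1 form only odd polygons. A path or an even polygon is the average of two doubled matchings, so every vertex of $\mathcal P_k(G)$ is basic. Hence $\mathcal P_{2i}(G)=\mathcal P_{2i-1}(G)$, and **from now on $k$ is odd**.

The polytope is full-dimensional and is closed under lowering coordinates towards zero. So every facet other than $x_e\ge0$ has the form $w\cdot x\le\beta$ with $w\ge0$ and $\beta>0$. Let $\Delta_k(n)$ be the largest coefficient of a facet of $\mathcal P_k(G)$ over all graphs with at most $n$ nodes.

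It is known that $\Delta_k(n)=1$ for $k\le3$ and for $k\ge n$ [2, 6]. Cornuéjols and Pulleyblank found a facet of $\mathcal P_5(G)$ with other coefficients [3], [4, Section 6], and they studied the facets with coefficients 0 and 1. Pap [11] later described the convex hull of the perfect $P_k$-matchings and solved the weighted problem in strongly polynomial time for fixed $k$. His description is implicit and uses large coefficients. We know of no earlier lower bound on $\Delta_k(n)$ that grows with $n$ for fixed $k$, and of no upper bound better than $\log\Delta_k(n)=O(n^2\log n)$, which follows from Cramer's rule.

Our first theorem says that from $k=5$ on every pattern occurs.

**Theorem 2.1.** *Let $k\ge5$. Let $Q=\{u\in\mathbf R^d: u\ge0,\ Bu\le b\}$ be nonempty and bounded, with $B$ and $b$ integral. Let $L$ be the number of rows and columns of $B$ plus the number of binary digits in the nonzero entries of $B$ and $b$. Then there are a graph $G$ with $k+O(L)$ nodes and edges, edges $e_0,\dots,e_d$ of $G$, and a face $F$ of $\mathcal P_k(G)$ such that*
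$$c\mapsto(c_{e_0},\dots,c_{e_d})$$
*maps the normal cone of $F$ bijectively onto $\{\lambda(1,u):\lambda\ge0,\ u\in Q\}$. Moreover $G$ can be made bipartite by deleting one node.*

Thus the facets containing $F$ correspond to the vertices of $Q$, whose coordinates appear as ratios of coefficients. Taking $Q$ to be a point gives any prescribed list of nonnegative rational ratios. A second construction shows that the lower bound grows with the level.

**Theorem 2.2.** *There are absolute constants $\varepsilon_0>0$ and $n_0$ such that $\log\Delta_k(n)\ge\varepsilon_0kn$ whenever $n\ge n_0$ and $5\le k\le n/2$.*

For fixed $k$ these examples have only $O(n)$ edges, so one might expect dense graphs to be much worse. They are not.

**Theorem 2.3.** *Let $G=(V,E)$ have $n\ge2$ nodes, and let $w$ be the normal of a facet of $\mathcal P_k(G)$.*

(a) *If $I\subseteq E$ and the sums $w(I')$, $I'\subseteq I$, are all different, then $|I|<2^{k+6}n$.*

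(b) $\log\Delta_k(n)\le3\min\{2^{k+6}n,\ n^2/2\}\log n$.

So $\log\Delta_k(n)$ lies between $\Omega(n)$ and $O(n\log n)$ for fixed $k\ge5$. It lies between $\Omega(n^2)$ and $O(n^2\log n)$ when $k=\Omega(n)$ and $k\le n/2$.

For comparison, Nägele, Nöbel and Zenklusen [10] showed that coefficients of *magnitude* $\Omega(n)$ are needed for odd-red bipartite perfect matching, another polynomially solvable matching problem. Universality theorems are known for the faces of the asymmetric travelling salesman polytope [1] and of the local marginal polytope [12]. Like [12], we use the standard encoding of a linear system by single additions.

Section 3 introduces the graphs used for Theorems 2.1 and 2.2, which are proved in Section 4. Section 5 reduces the study of a facet to solutions with at most one polygon. In Section 6 we represent its coefficients by a matrix whose rank is bounded in terms of $k$, and deduce Theorem 2.3.

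## 3. Valid inequalities for windmills

Write $k=2j+2\ell+1$ with $j\ge0$ and $\ell\ge2$. Let $D$ be a digraph on a node set $U$, without loops or parallel arcs; opposite arcs are allowed. The *windmill* $G_j(D)$ consists of

- a path $r_0r_1\dots r_{2j}$, called the *hub*;
- for each $v\in U$, two nodes $a_v,b_v$ and three edges $r_0a_v$, $a_vb_v$, $b_vr_{2j}$, called a *blade*;
- for each arc $uv$ of $D$, an edge $b_ua_v$, called a *link*.

Deleting any node or edge of the hub leaves a bipartite graph. Every odd cycle therefore contains the whole hub, and by parity it continues with edges $r_0a_s$ and $b_tr_{2j}$ for some $s,t\in U$.

Call a weight vector $c$ *regular* if it has one value $h$ on the hub and one value $z_v$ on each blade. When $j=0$, all conditions on $h$ below are void. Write $c(uv)$ for the weight of the link of $uv$, and put
$$\beta(c)=2jh+2\sum_{v\in U}z_v .$$
The *excess* of a directed walk $T=v_0v_1\dots v_m$, where $m\ge1$, is
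$$\operatorname{ex}(T)=\sum_{i=1}^{m}c(v_{i-1}v_i)-\sum_{i=1}^{m-1}z_{v_i}.$$

**Lemma 3.1.** *Let $c$ be regular, and suppose that*

(a) *$0\le z_v\le h$ for all $v$, and $0\le c(uv)\le\min\{z_u,z_v\}$ for all arcs $uv$;*

(b) *every directed walk visiting more than $\ell$ distinct nodes has a consecutive subwalk of excess at most 0.*

*Then $c\cdot x\le\beta(c)$ is valid for $\mathcal P_k(G_j(D))$.*

**Proof.** Let $x$ be a basic $P_k$-matching. Suppose first that $x=2M$ for a matching $M$. For $\lambda>0$ let $n_\lambda$ be the number of $v$ with $z_v\ge\lambda$. The edges of weight at least $\lambda$ lie on $2j+1+2n_\lambda$ nodes, so $M$ has at most $j+n_\lambda$ of them. Integrating over $\lambda$ up to the largest weight gives $c(M)\le\beta(c)/2$.

Otherwise $x$ has exactly one polygon, containing the hub and edges $r_0a_s$, $b_tr_{2j}$. Form a digraph on $U\cup\{r\}$ with $x_{b_ua_v}$ copies of each arc $uv$, each of weight $c(uv)$. Add arcs $rs$ and $tr$ of weights $z_s$ and $z_t$. The indegree and outdegree of $v\in U$ are at most $m_v=2-x_{a_vb_v}$, and
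$$c\cdot x-\beta(c)=(\text{total weight of the arcs})-\sum_{v\in U}m_vz_v .$$

Decompose each nontrivial weak component into one closed trail if it is Eulerian, and into open trails otherwise. In the second case this is done by balancing the degrees with a new node, taking an Euler tour, and deleting that node. Each $v\in U$ then occurs as often as the larger of its two degrees, so at most $m_v$ times. It suffices to show that the weight of each trail is at most the sum of $z_v$ over its occurrences of nodes $v\in U$.

On a trail avoiding $r$, charge each arc to its head and use (a). On an open trail through $r$, charge the arcs before $r$ to their tails and those after $r$ to their heads.

For a closed trail $rv_0\dots v_mr$, the required inequality is $\operatorname{ex}(v_0\dots v_m)\le0$. The polygon has at least $k+2=(2j+1)+2(\ell+1)$ nodes, so it meets more than $\ell$ of the pairs $\{a_v,b_v\}$. All these $v$ lie in the component of $r$, hence on the trail. By (b) some subwalk of $v_0\dots v_m$ has excess at most 0. By (a), extending a walk by an arc at either end does not increase its excess. ∎

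We next list the solutions that will be tight. Let $C_v$ be the odd cycle formed by the hub and the blade of $v$, and fix a node $v^*\in U$. For a node $t$ of the windmill, take $v=v^*$ if $t$ is on the hub, and otherwise take $v$ with $t\in\{a_v,b_v\}$. Let $M_t$ consist of the perfect matching of $C_v-t$ and all edges $a_ub_u$ with $u\ne v$.

For a directed path $T=v_0\dots v_\ell$ in $D$, let $x^T$ have value 1 on the cycle formed by the hub and $a_{v_0}b_{v_0}\dots a_{v_\ell}b_{v_\ell}$, value 2 on the other edges $a_vb_v$, and value 0 elsewhere. Its polygon has $k+2$ edges.

**Lemma 3.2.** *The numbers $c(M_t)$ are all equal if and only if $c$ is regular and $h=z_{v^*}$. In that case $2c(M_t)=\beta(c)$, and for every arc $uv$ and every directed path $T$ with $\ell$ arcs,*
$$\begin{aligned}
2c(M_{b_u}-a_vb_v+b_ua_v)&=\beta(c)+2(c(uv)-z_v),\\
2c(M_{a_v}-a_ub_u+b_ua_v)&=\beta(c)+2(c(uv)-z_u),\\
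c\cdot x^T&=\beta(c)+\operatorname{ex}(T).
\end{aligned}$$

**Proof.** If $t,t',t''$ are consecutive on $C_{v^*}$, then $M_t$ and $M_{t''}$ differ only in the edges $t't''$ and $tt'$. Also $M_{b_v}$ and $M_{r_0}$ differ only in $r_0a_v$ and $a_vb_v$, while $M_{a_v}$ and $M_{r_{2j}}$ differ only in $b_vr_{2j}$ and $a_vb_v$. This proves necessity. The other assertions follow by adding up the weights. ∎

## 4. Universality and large coefficients

**Proof of Theorem 2.1.** The cone over $Q$ is $\{(u_0,u)\ge0: Bu\le bu_0\}$. We first rewrite it as the set of nonnegative solutions of $O(L)$ equations of the form
$$y_f+y_g=y_i, \tag{4.1}$$
in which indices may coincide.

Introduce slack variables, and move terms so that both sides of each equation have nonnegative coefficients. Obtain a zero variable from $o+o=o$. Compute each side by doublings and additions, and equate the two results by an equation $y+o=y'$. Finally compute the sum of all variables so far by successive additions, and let the last equation double this sum. Reading off $(u_0,u)$ is a linear bijection from the nonnegative solutions onto the cone over $Q$.

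Take $\ell=2$ and $j=(k-5)/2$. For each variable $y_i$ the digraph $D$ has nodes $i^+,i^-$ and an arc $i^+i^-$. For each equation (4.1) it has two new nodes $p,q$ and the five arcs
$$i^+q,\quad pq,\quad qp,\quad qg^-,\quad pf^- .$$
Let $v^*$ be the node $q$ of the last equation, and let $G=G_j(D)$.

The nodes $i^+$ are sources and the nodes $i^-$ are sinks. So the only directed paths with two arcs are the following four for each equation:
$$i^+qg^-,\qquad i^+qp,\qquad pqg^-,\qquad qpf^- . \tag{4.2}$$
The walk $qpq$ is not a path and may have positive excess. The construction depends on this freedom.

By Lemma 3.2 there is a set $X$ of $P_k$-matchings, including all $2M_t$, such that $c$ is constant on $X$ if and only if the following hold.

- The vector $c$ is regular and $h=z_{v^*}$.
- $c(uv)=z_u$ for all arcs leaving a node $i^+$ and for all arcs $pq$.
- $c(uv)=z_v$ for all arcs entering a node $i^-$.
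- The paths (4.2) have excess 0.

For such a $c$ put $y_i=z_{i^+}$. Then $z_{i^-}=y_i$, and every arc at $i^+$ or $i^-$ has weight $y_i$. The first three paths in (4.2) and the condition on $pq$ give, in turn,
$$z_q=y_g+y_i,\qquad c(qp)=y_g,\qquad c(pq)=y_i,\qquad z_p=y_i .$$
The fourth path then says exactly that $y_f+y_g=y_i$. So the vectors constant on $X$ are in linear bijection with the real solutions $y$ of the system.

Let $F$ be the smallest face containing $X$. If $c$ is in its normal cone, then $c$ is constant on $X$. Also $y\ge0$, since otherwise deleting an edge $a_vb_v$ would improve $M_{r_0}$.

Conversely let $y\ge0$ be a solution. Then $y_f,y_g\le y_i$ in each equation, which gives the inequalities on arcs in Lemma 3.1(a). If $\sigma$ is the sum doubled by the last equation, then $h=z_{v^*}=3\sigma$, and every other $z_v$ is at most $2\sigma$. So (a) holds. A walk visiting at least three nodes has three consecutive distinct nodes, so it contains one of the paths (4.2). Thus (b) holds too. By Lemma 3.1, all of $X$ maximizes $c$, and $c$ is in the normal cone of $F$.

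For $e_0,\dots,e_d$ take the links of the arcs $i^+i^-$ belonging to $u_0,\dots,u_d$. ∎

Theorem 2.2 needs many doublings per node. Call a 4-cycle *balanced* for an edge weighting if the alternating sum of its four weights is 0.

**Lemma 4.1.** *There is an absolute integer constant $C_0\ge1$ with the following property. For all integers $m\ge1$ and $H\ge2$ there are a bipartite graph $\Gamma$ on $8m+3H$ nodes, an edge weighting $\gamma$, and $J=C_0H$ node weightings $\pi_1,\dots,\pi_J$ such that:*

(i) *$\gamma(pq)+\pi_s(p)+\pi_s(q)\ge0$ for all edges $pq$ and all $s$. Call a 4-cycle* tight *if, for some $s$, equality holds on all four of its edges.*

(ii) *There are 4-cycles with alternating sums $\kappa$ and $\kappa'$, and an integer $N\ge m(H-1)$, such that $\kappa(\gamma)\ne0$, and $\kappa'(g)=2^{N-1}\kappa(g)$ for every weighting $g$ that balances all tight 4-cycles.*

**Proof.** One side of $\Gamma$ has groups $X_1,\dots,X_m$ of five *rows*, numbered $0,\dots,4$. The other has groups $Y_1,\dots,Y_{m+H}$ of three *columns*, numbered $0,1,2$. List pairs $(i,t)$, called *cells*, for $i=1,\dots,m$ in turn:

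- for odd $i$, let $t$ rise from $i$ to $i+H$;
- for even $i$, let $t$ fall from $i+H-1$ to $i+1$.

There are $N\ge m(H-1)$ cells. Consecutive cells share $i$ or $t$, and their *offsets* $t-i$ differ by one. If $(i,t)$ is cell number $\tau$, join $X_i$ completely to $Y_t$, with weights $\gamma_0$ given by
$$2^\tau\begin{pmatrix}0&0&0\\0&1&2\\0&0&1\\0&1&1\\0&2&2\end{pmatrix}.$$
For $0\le d<H$ let $\Gamma_d$ consist of the cells of offsets $d$ and $d+1$. Let $\mathcal S_d$ be the set of its 4-cycles that are balanced for $\gamma_0$.

*Doubling.* Suppose $g$ balances all cycles in all $\mathcal S_d$. In cell $\tau$ put $\kappa_{ab}=g_{ab}-g_{a0}-g_{0b}+g_{00}$. The balanced $2\times2$ submatrices give
$$\kappa_{21}=0,\qquad \kappa_{11}=\kappa_{31}=\kappa_{32}=\kappa_{22},\qquad \kappa_{12}+\kappa_{21}=\kappa_{11}+\kappa_{22},\qquad \kappa_{12}=\kappa_{42}=\kappa_{41}.$$
Hence $\kappa_{12}=\kappa_{41}=2\kappa_{11}$.

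Suppose the next cell has the same rows. On rows 0 and 1, the two columns numbered 0 form a balanced cycle, and so do the old column 2 and the new column 1. So the new $\kappa_{11}$ equals the old $\kappa_{12}$.

Suppose it has the same columns. On columns 0 and 1, use the two rows numbered 0, and then the old row 4 and the new row 1. So the new $\kappa_{11}$ equals the old $\kappa_{41}$.

In both cases $\kappa_{11}$ doubles. Let $\kappa$ and $\kappa'$ be $\kappa_{11}$ in the first and last cells.

*Tightness.* The degrees in $\Gamma_d$ are at most 10. By greedy colouring, $\mathcal S_d$ splits into a constant number $C_0$ of classes, possibly empty, such that two cycles in one class are disjoint and are joined by no edge of $\Gamma_d$. For each class choose $\pi$ on its cycles so that $\gamma_0(pq)+\pi(p)+\pi(q)=0$ on their edges. This is possible because they are balanced. Give all other nodes values so large that this expression is nonnegative throughout $\Gamma_d$.

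Now put $\gamma=\gamma_0+\Lambda(t-i)^2$ on cell $(i,t)$. To each $\pi$ belonging to $\Gamma_d$ add $\Lambda(2d+1)i$ on $X_i$ and $\Lambda(d(d+1)-(2d+1)t)$ on $Y_t$. Together these changes add
$$\Lambda(t-i-d)(t-i-d-1)$$
to the expression. This is 0 on $\Gamma_d$ and at least $2\Lambda$ elsewhere. For large $\Lambda$, (i) holds and all cycles in all $\mathcal S_d$ are tight. Finally $\kappa(\gamma)=2$. ∎

**Proof of Theorem 2.2.** If $k<32C_0$, apply Theorem 2.1 to the point $Q=\{2^s\}$ with $s=\Omega(n)$. Otherwise apply Lemma 4.1 with $m=\lfloor n/64\rfloor$ and $H=\lfloor k/(16C_0)\rfloor$. Put $\ell=J+2$ and $j=(k-1)/2-\ell\ge0$.

Form an acyclic digraph $D$ with costs on its arcs. Direct the edges of $\Gamma$ from rows to columns, with costs $\gamma$. Add directed paths $u_1\dots u_J$ and $v_1\dots v_J$ whose arcs cost 0. For each $s$, each row $p$ and each column $q$, add arcs
$$u_sp\ \text{ of cost }\ \pi_s(p)+s\Lambda',\qquad qv_s\ \text{ of cost }\ \pi_s(q)-s\Lambda' .$$
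The windmill $G=G_j(D)$ has at most $k+2J+6H+16m\le3k/2+n/4\le n$ nodes.

A directed path with $\ell$ arcs must contain a subpath $u_spqv_{s'}$. Such a path has at most $\ell+s-s'$ arcs, so $s\ge s'$. Its cost is
$$\gamma(pq)+\pi_s(p)+\pi_{s'}(q)+(s-s')\Lambda',$$
which is nonnegative when $\Lambda'$ is large.

Define a regular $c$ by $h=z_v=1$ and $c(uv)=1-1/\ell-\varepsilon\operatorname{cost}(uv)$, with $\varepsilon>0$ small. A path with $\ell$ arcs has excess $-\varepsilon$ times its cost. By Lemma 3.1, $c\cdot x\le\beta(c)$ is valid. Let $F$ be the face it defines.

Consider a 4-cycle of $\Gamma$ that is tight for $\pi_s$. For each of its edges $pq$, the path $T=u_1\dots u_s\,p\,q\,v_s\dots v_J$ has cost 0, so $x^T\in F$. In the alternating sum of these four vectors, everything cancels except the four links of the cycle. Hence the normal of each facet containing $F$, read as a weighting of $\Gamma$, balances all tight 4-cycles.

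The vector $c$ is a combination of these normals, and $\kappa(c)=-\varepsilon\kappa(\gamma)\ne0$. So one of them, $w$, has $\kappa(w)\ne0$. Since $w$ is integral, $|\kappa'(w)|\ge2^{N-1}$. Thus $w$ has a coefficient of size at least $2^{N-3}$, and $N=\Omega(kn)$. ∎

## 5. Critical weights

This section gives weighted counterparts of Theorems 2.2 and 3.1 of [4]. It is close in spirit to Pap's primal–dual approach [11] and is not claimed as new. We prove the exact statements that we need.

For $c\in\mathbf R^E$ let $\mu(c)$ be the maximum of $c\cdot x$ over $\mathcal P_k(G)$. Call $x\in\mathcal P_k(G)$ *optimal* if it attains this value, and call a matching $M$ *optimal* if $2M$ does. Call $c$ *critical* if every node is missed by an optimal matching. A *one-polygon solution* is a perfect basic $P_k$-matching with exactly one polygon.

**Lemma 5.1.** *Let $C$ be an odd cycle and $A$ a set of an odd number of its nodes. Obtain $C^+$ by adding new edges that form a perfect matching $I$ of the nodes of $C$ outside $A$; parallel edges are allowed. Then there are convex combinations $y^b$ of perfect matchings of $C^+-b$, for $b\in A$, such that*
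$$\sum_{b\in A}y^b=I+\tfrac12(|A|-1)\,C .$$

**Proof.** Add a node joined to $A$ by a set $S$ of $|A|$ edges. Consider the vector
$$\bigl(I+S+\tfrac12(|A|-1)C\bigr)/|A| .$$
It has degree 1 at every node. All degrees in $I\cup S$ are odd, so every odd cut contains an edge of $I\cup S$. Every odd cut other than $S$ also contains at least two edges of $C$. By Theorem 1.1 the vector is a convex combination of perfect matchings. Group them by their edge in $S$. Each group has total weight $1/|A|$; deleting that edge and multiplying by $|A|$ gives $y^b$. ∎

**Lemma 5.2.** *Let $G$ be connected, and let $c$ be positive and critical. Then every optimal matching is near-perfect. Every optimal $x$ satisfies $x(E)\ge|V|-1$ and is an affine combination of doubled optimal matchings and optimal one-polygon solutions.*

**Proof.** The first assertion follows by the usual proof of Gallai's lemma. Suppose an optimal $M$ misses distinct nodes $u,v$, and choose $M,u,v$ to minimize their distance. They are not adjacent, since $c>0$. Let $t$ be an inner node of a shortest path between them. Then $M$ covers $t$. Let $M'$ be an optimal matching missing $t$. Exchanging along the path of $M\triangle M'$ that starts at $t$ preserves $c(M)+c(M')$. It therefore yields an optimal matching missing $t$ and one of $u,v$, a contradiction.

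For the rest we may assume that $x$ is basic, and use induction on its number of polygons. The case of none has been settled. Otherwise let $N$ be its set of edges of value 2, let $a$ be a node of a polygon, and let $M$ be an optimal matching missing $a$. Exchanging along a component of $M\triangle N$ that avoids the polygons keeps $M$ optimal. So we may assume there is no such component.

Every remaining component is a path, and it meets the polygons only in its ends. Call it *internal* if both ends are on the same polygon, and *external* otherwise. Count the single node $a$ as an external path too, and let $W_1,\dots,W_J$ be the external paths.

For a polygon $C$, let $A_C$ be the set of its nodes that are ends of external paths. The internal paths pair up its other nodes, so $|A_C|$ is odd. Apply Lemma 5.1 to $C$ and $A_C$, with one new edge for each of these internal paths.

For each $i$ modify $x$ as follows. Exchange $N$ with $M$ along $W_i$. For each end $b$ of $W_i$ on a polygon $C$, replace $C$ by a doubled perfect matching of $C^+-b$. Here using a new edge means exchanging along its internal path. The result is a basic $P_k$-matching with fewer polygons. Let $x_i$ be the average of these results, weighted according to the $y^b$.

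Add up the differences $x_i-x$. By Lemma 5.1, the exchange along every path has total weight 1, and every polygon $C$ has total coefficient $(|A_C|-1)-|A_C|=-1$. Hence
$$\sum_{i=1}^J(x_i-x)=2M-x. \tag{5.1}$$
The right side has weight 0, and no term on the left has positive weight. So every $x_i$ is optimal, as is every solution occurring in its average.

If $J\ge2$, then $(J-1)x=\sum_ix_i-2M$, and both assertions follow by induction. If $J=1$, there is only one polygon, since each $A_C$ is nonempty. Then $x_1=2M$ and $x(E)=x_1(E)+1=|V|$, so $x$ is a one-polygon solution. ∎

For $y\in\mathbf R^V$ put $w^y_{uv}=w_{uv}-y_u-y_v$.

**Lemma 5.3.** *For every $w\in\mathbf R^E$ there is $y\ge0$ such that $w^y$ is critical and $\mu(w)=\mu(w^y)+2y(V)$.*

**Proof.** Put $f(y)=\mu(w^y)+2y(V)$. The identity
$$w\cdot x=w^y\cdot x+\sum_vy_v\,x(\delta(v)) \tag{5.2}$$
shows that $f(y)\ge\mu(w)$ for $y\ge0$. The set of $y\ge0$ with $w^y$ critical is closed and contains all large $y$. As $f(y)\ge2y(V)$, the function $f$ has a minimizer $y$ on this set. Put $c=w^y$.

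Call the components of the spanning subgraph of edges with $c_e>0$ *parts*. Then $\mu(c)$ is the sum of the optima of the parts, and Lemma 5.2 applies to each part. Form a graph $\tilde G$ on the parts, joining two if an edge with $c_e=0$ runs between them. Every matching of $\tilde G$ expands to an optimal matching of $G$. The expansion misses just one node in each uncovered part, and we may prescribe that node.

Apply Theorem 1.2 to $\tilde G$, obtaining $A$. For an odd component $K$ of $\tilde G-A$, let $U_K$ be the union of its parts. Each node of $U_K$ is missed by a near-perfect matching of $G[U_K]$ that is optimal there. Call $K$ *free* if $y$ vanishes somewhere on $U_K$, or if some perfect $P_k$-matching of $G[U_K]$ is optimal there.

Suppose the nonfree odd components can be matched to distinct nodes of $A$. By the Mendelsohn–Dulmage theorem, one matching between $A$ and the odd components covers both $A$ and all nonfree components. Extend it inside the matched odd components and the even components, and expand it. In each unmatched odd component use an optimal perfect $P_k$-matching, or miss a node with $y_v=0$. The resulting $x$ is optimal for $c$ and has $x(\delta(v))=2$ wherever $y_v>0$. By (5.2), $w\cdot x=f(y)$, as required.

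Otherwise Hall's theorem gives a set $\mathcal K$ of nonfree odd components whose neighbour set $A'\subseteq A$ is smaller than $\mathcal K$. Lower $y$ by a small $\varepsilon>0$ on each $U_K$ with $K\in\mathcal K$, and raise it by $\varepsilon$ on each part in $A'$. Then $y$ stays nonnegative. Partition $V$ into these sets $U_K$ and the remaining parts. No edge between two classes gets positive weight, so we may optimize class by class.

- On such a $U_K$ all weights rise by $2\varepsilon$. The new optima are the old ones with largest $x(E)$. Since $K$ is not free, the optimal near-perfect matchings stay optimal.
- On a part in $A'$ all weights fall by $2\varepsilon$. The new optima are the old ones with smallest $x(E)$. By Lemma 5.2, the optimal near-perfect matchings again stay optimal.

So the new weights are critical, and $f$ changes by $2\varepsilon(|A'|-|\mathcal K|)<0$. This contradicts the choice of $y$. ∎

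**Proposition 5.4.** *Let $G$ have no isolated nodes. Let $w\cdot x\le\beta$, with $w$ positive, define a facet of $\mathcal P_k(G)$ that is not given by a constraint $x(\delta(v))\le2$. Then every node is missed by an optimal near-perfect matching. Every edge is used by an optimal near-perfect matching or by an optimal one-polygon solution.*

**Proof.** Take $y$ from Lemma 5.3. If $y_v>0$, then (5.2) puts the facet in the hyperplane $x(\delta(v))=2$. So $y=0$ and $w$ is critical. The graph is connected, since each component contributes its own equation to the facet. Now apply Lemma 5.2, and note that the facet lies in no hyperplane $x_e=0$. ∎

## 6. Facets and matrices of small rank

A *degree function* on a field assigns a real number $\deg f$ to each $f\ne0$, with $\deg0=-\infty$, so that
$$\deg(fg)=\deg f+\deg g,\qquad \deg(f+g)\le\max\{\deg f,\deg g\}.$$
Equality holds in the second relation when the two degrees differ. On a field of rational functions we obtain one by giving each indeterminate a real degree, and giving a polynomial the largest degree of its monomials.

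**Theorem 6.1.** *Let $w\ge0$ be the normal of a facet of $\mathcal P_k(G)$. Over some field of characteristic 2 with a degree function, there is a $V\times V$ matrix of rank at most $6\cdot2^k$ whose $(u,v)$ entry has degree $-w_{uv}$ for every edge $uv$ with $w_{uv}>0$.*

In the language of [5], the positive coefficients can be completed to a matrix of bounded Kapranov rank. The proof uses square-zero elements in characteristic 2 to detect many variables of odd exponent. This device comes from parameterized algorithms; see Koutis [8] and the odd sieving of Eiben, Koana and Wahlström [7].

**Proof.** Delete the edges with $w_e=0$ and then the isolated nodes. The inequality $w\cdot x\le\beta$ still defines a facet, because its tight vectors project to tight vectors spanning the smaller space. If it is now a constraint $x(\delta(v))\le2$, a constant matrix will do. So assume that Proposition 5.4 applies.

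*The algebra.* Put $q=k+1$. For $e\in E$ and $0\le i\le q$ take an indeterminate $s_{i,e}$ of degree $w_e$. Let $K_0$ be the field they generate over $\mathbf F_2$; its nonzero elements have integer degrees. Obtain $K$ by adjoining an indeterminate $\rho$ of degree $1/2$ and indeterminates $\omega_{i,e}$ of degree 0. Let
$$R=K[\theta_1,\dots,\theta_q]/(\theta_1^2,\dots,\theta_q^2),\qquad\theta_0=1 .$$
This commutative ring has dimension $2^q$ over $K$. For $X\in R$ let $X^\circ$ be its constant term and $[X]$ its coefficient of $\theta_1\cdots\theta_q$. Then $X^2=(X^\circ)^2$, so $X$ is invertible whenever $X^\circ\ne0$.

Put $\tau_e=\sum_{i=0}^qs_{i,e}\theta_i$. Let $T$ be the symmetric $V\times V$ matrix with entries $\tau_{uv}$ on the edges and 0 elsewhere. Define
$$Z_v=\sum_M\ \prod_{e\in M}\tau_e,\qquad \Phi=\sum_{uv\in E}\tau_{uv}Z_uZ_v,$$
where $M$ runs over the perfect matchings of $G-v$. Thus $Z_v$ is the Pfaffian of the principal submatrix $T[V-v]$. For any values of the $s_{i,e}$ in $K$,
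$$TZ=0,\qquad \det T[V-v]=Z_v^2,\qquad \Phi=\sum_x\ \prod_e\tau_e^{x_e}, \tag{6.1}$$
where $x$ runs over the perfect basic 2-matchings with exactly one polygon, of any odd length.

For the first identity, a term $(v,M)$ of $\sum_v\tau_{uv}Z_v$ with $uv'\in M$ cancels the term $(v',M-uv'+uv)$. For the second, each permutation cancels its inverse unless it is an involution. For the third, an edge $uv$ and perfect matchings of $G-u$ and $G-v$ add up to a perfect 2-matching whose only odd polygon $C$ contains $uv$. If this 2-matching has $p$ even polygons, it arises in $|C|2^p$ ways. This number is odd exactly when $p=0$.

Now regard $Z_v^\circ$ and $[\Phi]$ as polynomials in the $s_{i,e}$. The monomials of $Z_v^\circ$ correspond to the perfect matchings of $G-v$. Since $\tau_e^2=s_{0,e}^2$, a monomial of $[\Phi]$ is given by an $x$ in (6.1) and an assignment of $1,\dots,q$ to distinct edges of its polygon. These monomials are all different, have degree $w\cdot x$, and exist only if the polygon has more than $k$ edges. Therefore
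$$\deg Z_v^\circ=\beta/2\ \text{ for all }v,\qquad \deg[\Phi]\le\beta. \tag{6.2}$$
An odd polygon with more than $k$ edges has more than $q$ edges, so any given edge can be left unassigned. Proposition 5.4 now yields:

$(*)$ Each $s_{0,e}$ occurs in a monomial of degree $\beta/2$ of some $Z_v^\circ$, or in a monomial of degree $\beta$ of $[\Phi]$.

*A basis.* For $e=uv$ let $b_e\in R^V\times R$ have $Z_v$ in position $u$, $Z_u$ in position $v$, $Z_uZ_v$ in the last position, and 0 elsewhere. Put $g_{i,e}=s_{i,e}\theta_ib_e$. Then
$$\sum_{i,e}g_{i,e}=\sum_e\tau_eb_e=(0,\Phi). \tag{6.3}$$
Expanded in products of the $\theta_i$, these vectors have coordinates in $K_0$. Among the subfamilies that are bases of their span, choose one, $(g_\alpha:\alpha\in\mathcal B)$, whose determinant in fixed coordinates of the span has largest degree. By Cramer's rule,
$$g_{0,e}=\sum_{\alpha\in\mathcal B}\lambda_{e,\alpha}g_\alpha,\qquad\lambda_{e,\alpha}\in K_0,\quad\deg\lambda_{e,\alpha}\le0 .$$

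*Claim: for every $e$, some $\lambda_{e,\alpha}$ has degree 0.*

Suppose instead that all have degree at most $-1$. In particular $(0,e)\notin\mathcal B$. Substitute
$$s_{0,e}\mapsto(1+\rho)s_{0,e},\qquad s_\alpha\mapsto(1+\rho\lambda_{e,\alpha})s_\alpha\quad(\alpha\in\mathcal B),$$
and keep the other variables. Denote the resulting quantities by $\tau',T',Z',\Phi'$.

Under this substitution, a monomial $P$ in which $s_{0,e}$ has exponent $a$ becomes $\rho^aP(1+\xi)$ with $\deg\xi<0$. The monomials $\rho^aP$ are distinct for distinct $P$. So a polynomial over $\mathbf F_2$ acquires the degree $\max(\deg P+a/2)$, the maximum being over its monomials. By $(*)$, the relations (6.2) must fail for $Z'$ and $\Phi'$.

On the other hand, keep the old vectors $b_f$ in (6.3) and replace $\tau$ by $\tau'$. The sum changes by $\rho(g_{0,e}+\sum_\alpha\lambda_{e,\alpha}g_\alpha)=0$. Thus
$$T'Z=0,\qquad\sum_{uv\in E}\tau'_{uv}Z_uZ_v=\Phi .$$
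Let $t$ be an end of $e$. The polynomial $Z_t^\circ$ does not involve $s_{0,e}$, so $\deg(Z'_t)^\circ=\beta/2$. Hence $Z'_t$ is invertible, and by (6.1) so is $T'[V-t]$. A vector in the kernel of $T'$ is therefore determined by its entry at $t$.

Both $Z$ and $Z'$ lie in this kernel. So $Z'=\sigma Z$, where $\sigma=Z'_t/Z_t$ and $\deg\sigma^\circ=0$. It follows that
$$(Z'_v)^\circ=\sigma^\circ Z_v^\circ\ \text{ for all }v,\qquad \Phi'=\sigma^2\Phi=(\sigma^\circ)^2\Phi .$$
So (6.2) does hold for $Z'$ and $\Phi'$. This contradiction proves the claim.

*The matrix.* Choose a $K$-linear functional $\eta$ on $R^V\times R$ with $\eta(g_\alpha)=\omega_\alpha$ for $\alpha\in\mathcal B$. The $\omega_\alpha$ are independent indeterminates, so by the claim $\eta(g_{0,e})=\sum_\alpha\lambda_{e,\alpha}\omega_\alpha$ has degree 0. Hence $\deg\eta(b_e)=-w_e$.

Write $\eta_v$ ($v\in V$) and $\eta_*$ for the components of $\eta$. Then
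$$\eta(b_{uv})=\eta_u(Z_v)+\eta_v(Z_u)+\eta_*(Z_uZ_v).$$
The right side is defined for all pairs $u,v$. Each of its three terms gives a matrix of rank at most $\dim_KR=2^{k+1}$. Add zero rows and columns for the deleted nodes. ∎

**Proof of Theorem 2.3.** We may assume $w\ge0$.

(a) Write the matrix of Theorem 6.1 as the product of an $n\times r$ and an $r\times n$ matrix, where $r=6\cdot2^k$. Its entries are quadratic polynomials over $\mathbf F_2$ in the $d=2rn$ entries of the two factors.

Suppose that $I$ contains $5d$ edges. Their coefficients are positive and have distinct subset sums. So the $2^{5d}$ products of subsets of the corresponding matrix entries have distinct degrees, and are linearly independent over $\mathbf F_2$. But they lie in the span of the monomials with at most $10d$ factors taken from $d$ field elements. The number of these monomials is
$$\binom{11d}{d}\le(11\mathrm e)^d<2^{5d},$$
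a contradiction. Hence $|I|<5d=60\cdot2^kn<2^{k+6}n$.

(b) Take a maximal $I$ as in (a), and put $m=|I|$. Then $m\le\min\{2^{k+6}n,\ n^2/2\}$. By maximality, every coefficient is a combination of those on $I$ with multipliers $0,\pm1$. Thus $w=Bw_I$, where $B$ is an $E\times I$ matrix with entries $0,\pm1$ whose rows in $I$ form the identity.

Consider the equations $(x-x')\cdot B\zeta=0$ in $\zeta\in\mathbf R^I$, where $x$ and $x'$ are $P_k$-matchings on the facet. Their solutions are exactly the multiples of $w_I$. Their coefficients are integers of absolute value at most $x(E)+x'(E)\le2n$. By Cramer's rule there is a nonzero integer solution with entries of absolute value at most $(m-1)!\,(2n)^{m-1}$. Then $B\zeta$ is a nonzero integer multiple of $w$, so
$$\max_ew_e\le m!\,(2n)^{m-1}\le(2nm)^m\le n^{3m}. \qquad ∎$$

## 7. Some remarks on the bounds

**Remark 7.1.** *For each $s\ge1$ there is a graph on $8s+5$ nodes with a facet of $\mathcal P_5(G)$ whose coefficients include $1,2,4,\dots,2^s$. For each fixed $k\ge5$, the linear dependence on $n$ in Theorem 2.3(a) is best possible.*

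**Proof.** Use the equations $y_i+y_i=y_{i+1}$, $0\le i<s$, in the proof of Theorem 2.1. The normal cone is a ray, so $F$ is a facet. For $k=5$ the hub has no edges, and the equations appended to bound $h$ can be omitted. For larger $k$ they add $O(s)$ nodes. Distinct powers of 2 have distinct subset sums. ∎

**Remark 7.2.** *The value $\Delta_k(n)$ is attained by the complete graph $K_n$.*

**Proof.** If $G$ has at most $n$ nodes, then $\mathcal P_k(G)$ is a face of $\mathcal P_k(K_n)$. Each of its facets is cut out by a facet of $\mathcal P_k(K_n)$. The normal of the latter restricts to a positive integer multiple of the normal of the former. ∎

Three questions are not settled here. For fixed $k\ge5$, a factor $\log n$ separates our two bounds on $\log\Delta_k(n)$; we expect the lower bound to be the right one. The dependence on $k$ is linear in the lower bound and exponential in the upper bound. Finally, Theorem 2.2 does not cover the range $n/2<k<n$.

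## References

[1] L. J. Billera and A. Sarangarajan, All 0-1 polytopes are traveling salesman polytopes, *Combinatorica* **16** (1996), 175–188.

[2] G. Cornuéjols and W. R. Pulleyblank, A matching problem with side conditions, *Discrete Mathematics* **29** (1980), 135–159.

[3] G. Cornuéjols and W. R. Pulleyblank, The travelling salesman polytope and {0,2}-matchings, *Annals of Discrete Mathematics* **16** (1982), 27–55.

[4] G. Cornuéjols and W. R. Pulleyblank, Critical graphs, matchings and tours or a hierarchy of relaxations for the travelling salesman problem, *Combinatorica* **3** (1983), 35–52.

[5] M. Develin, F. Santos and B. Sturmfels, On the rank of a tropical matrix, in *Combinatorial and Computational Geometry*, MSRI Publications **52** (2005), 213–242.

[6] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, *Journal of Research of the National Bureau of Standards* **69B** (1965), 125–130.

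[7] E. Eiben, T. Koana and M. Wahlström, Determinantal sieving, *Proceedings of SODA 2024*.

[8] I. Koutis, Faster algebraic algorithms for path and packing problems, *Proceedings of ICALP 2008*, 575–586.

[9] L. Lovász and M. D. Plummer, *Matching Theory*, North-Holland, 1986.

[10] M. Nägele, C. Nöbel and R. Zenklusen, On the complexity of the odd-red bipartite perfect matching polytope, arXiv:2603.18232 (2026).

[11] G. Pap, Weighted restricted 2-matching, *Mathematical Programming* **119** (2009), 305–329.

[12] D. Průša and T. Werner, Universality of the local marginal polytope, *IEEE Transactions on Pattern Analysis and Machine Intelligence* **37** (2015), 898–904.
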